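# The weight needed to approximate a linear threshold function falls in steps

Claude

*Autonomous unpublished manuscript*

## Abstract

*Servedio showed that integer weights of magnitude $O(\sqrt n)$ suffice to approximate any linear threshold function on $n$ variables to any constant error, and that error $1/10$ can require weights $\Omega(\sqrt n)$. We determine what smaller weights can achieve. There are explicit constants*

$$\epsilon_1=0,\qquad \epsilon_2=\tfrac14,\qquad \epsilon_3=\tfrac{3-\sqrt3}{4},\qquad \epsilon_4\approx 0.341,\ \dots$$

*increasing to $1/2$ such that, for every error strictly between $\epsilon_k$ and $\epsilon_{k+1}$, the worst-case weight is $\Theta(n^{1/(2k)})$. We locate the jumps by proving a sharp Khintchine inequality between the first and third moments.*

*We also find the worst-case advantage over random guessing, up to a factor $1+o(1)$, for every weight bound $n^{o(1)}$. For weights in $\{-1,0,1\}$ it is $(2/\pi+o(1))/\sqrt{\ln n}$.*

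## 1. Introduction

A *linear threshold function* (LTF) is a function on $\{-1,1\}^n$ of the form $f(x)=\mathrm{sgn}(w\cdot x-\theta)$, where $\mathrm{sgn}(0)=1$. We say that $f$ has *weight at most $W$* if $w$ can be taken in $\{-W,\dots,W\}^n$; the threshold is unrestricted. The worst-case weight of an LTF is $2^{\Theta(n\log n)}$, by results of Muroga *et al.* [11] and Håstad [9].

Approximation is far cheaper. Call $g$ an *$\epsilon$-approximator* for $f$ if $\Pr[f(x)\ne g(x)]\le\epsilon$ for uniform $x$. Let $\mathsf W(n,\epsilon)$ be the least $W$ such that every LTF on $n$ variables has an $\epsilon$-approximating LTF of weight at most $W$. Servedio [12] proved that $\mathsf W(n,\epsilon)\le\sqrt n\cdot2^{\tilde O(1/\epsilon^2)}$ and that $\mathsf W(n,1/10)=\Omega(\sqrt n)$. Later work has regarded the dependence on $n$ as settled and has concentrated on small $\epsilon$. We look at the other side of the lower bound:

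**Question:** If the weights must be much smaller than $\sqrt n$, how well can an arbitrary LTF still be approximated?

To see that something is possible, split a linear form as $X+Y$, where $X$ holds the $\sqrt n$ largest weights, and ignore ties. The signs of $X$ and $Y$ differ half the time, and then exactly one of them differs from $\mathrm{sgn}(X+Y)$. So one of the two is a $\frac14$-approximator. We will see that either part, when it is needed, can be rounded to weight $O(n^{1/4})$. One might expect the worst-case error to fall gradually from $1/4$ to $0$ as the weight grows from $n^{1/4}$ to $n^{1/2}$. In fact weight $n^{0.49}$ is asymptotically no better than weight $n^{0.26}$.

### 1.1. Our results: the trade-off below $\sqrt n$.

Let $G,G'$ be standard normal variables with correlation $\rho\in(0,1]$. For $t\ge0$ put

$$\psi(t)=\Pr[|G|\le t],\qquad b_\rho(t)=\mathbf E[\mathrm{sgn}(t+G)\,\mathrm{sgn}(G')].$$

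Let $\gamma_1=1$ and $\gamma_2=1/2$. For $k\ge3$ take $\rho=1/\sqrt{k-1}$, let $t_k$ be the unique positive solution of

$$\psi(t)=b_\rho(0)+b_\rho(t),\qquad(1)$$

and let $\gamma_k=\psi(t_k)/2$. Finally set $\epsilon_k=(1-\gamma_k)/2$. Our main result, proved in Sections 3–5, is the following.

**Theorem 1** *Fix $k\ge1$ and $\epsilon$ with $\epsilon_k<\epsilon<\epsilon_{k+1}$. Then $\mathsf W(n,\epsilon)=\Theta(n^{1/(2k)})$.*

The first steps are:

| error | worst-case weight |
|---|---|
| $0<\epsilon<1/4$ | $\Theta(n^{1/2})$ |
| $1/4<\epsilon<(3-\sqrt3)/4\approx0.317$ | $\Theta(n^{1/4})$ |
| $(3-\sqrt3)/4<\epsilon<\epsilon_4\approx0.341$ | $\Theta(n^{1/6})$ |

In particular, the $1/10$ in Servedio's lower bound can be replaced by any constant below $1/4$, and by no constant above it. The theorem covers every fixed $\epsilon\in(0,1/2)$ except the jump points themselves, which we leave open.

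Our second result, proved in Section 6, treats all subpolynomial weights. Let $h_W=1+\frac13+\dots+\frac1{2W-1}$.

**Theorem 2** *Let $W=W(n)$ be a positive integer with $W=n^{o(1)}$. The least $\epsilon$ for which $\mathsf W(n,\epsilon)\le W$ is*

$$\frac12-\Big(\frac2\pi+o(1)\Big)\sqrt{\frac{h_W}{\ln n}}.$$

### 1.2. Earlier work and techniques.

Diakonikolas and Servedio [5] proved $\mathsf W(n,\epsilon)\le n^{3/2}2^{\tilde O(1/\epsilon^{2/3})}$, and De *et al.* [2] proved $\mathsf W(n,\epsilon)\le\sqrt n\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. There are related results for Hamming balls [10] and polynomial threshold functions [4]. We know of no earlier bound $\mathsf W(n,\epsilon)=o(\sqrt n)$ for any fixed $\epsilon<1/2$. At the other extreme, a theorem of Gotsman and Linial [7] implies that a literal or a constant always has advantage $\Omega(1/\sqrt n)$.

Our lower bound extends the two-scale argument of [12] to $k$ scales: a low-weight approximator can make use of only one of them. Our upper bound uses the main theorem of [12] for the largest weights, and follows [5] in using Littlewood–Offord anti-concentration.

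The main difficulty is to make the two bounds meet. All scales but the first behave like Gaussians, but the first can be an arbitrary weighted sum of signs. We show that the worst such sum, for every $k\ge3$, is a multiple of $x_1+x_2$. This rests on the following inequality.

**Theorem 3** *For every $w\in\mathbf R^n$, the sum $X=w\cdot x$ satisfies $\mathbf E|X|^3\le4(\mathbf E|X|)^3$. Equality holds for $X=x_1+x_2$.*

We have not seen this inequality stated, and we derive it from results of Szarek [13] and Haagerup [8]. For earlier uses of Khintchine inequalities in the study of LTFs, see [3, 7].

## 2. Preliminaries

We write $\|v\|$ for the Euclidean norm. The *correlation* of Boolean functions $f,g$ is $\mathbf E[fg]=1-2\Pr[f\ne g]$. We write $\mathrm{sgn}_0$ for the sign function with $\mathrm{sgn}_0(0)=0$.

We use four known results.

**Theorem 4 ([12])** *Every LTF on $m$ variables has a $\delta$-approximating LTF of weight at most $\sqrt m\cdot2^{\tilde O(1/\delta^2)}$.*

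**Theorem 5 ([6])** *Suppose at least $m$ entries of $v$ have magnitude at least $a>0$, and $R$ is a random variable independent of $x$. Then for every $\theta$,*

$$\Pr[|v\cdot x-\theta|\le|R|]\le\frac{1+\mathbf E|R|/a}{\sqrt m}.$$

(Erdős's theorem bounds the probability of a half-open interval of length $2a$ by $1/\sqrt m$. The stated form follows by conditioning on $R$.)

**Theorem 6 (Berry–Esseen; see [1])** *Let $v,v'$ be unit vectors with entries of magnitude at most $\mu$. The distribution function of $v\cdot x$ is uniformly within $O(\mu)$ of that of $G$. If $|v\cdot v'|\le1/2$, the probability that $(v\cdot x,v'\cdot x)$ lies in a given convex set is within $O(\mu)$ of the corresponding probability for standard normals of correlation $v\cdot v'$.*

**Theorem 7 ([13, 8])** *Let $w$ be a unit vector with nonzero entries. Then $\mathbf E|w\cdot x|\ge1/\sqrt2$, and also*

$$\mathbf E|w\cdot x|\ge\sum_iw_i^2F(w_i^{-2}),\qquad\text{where }F(s)=\frac2{\sqrt{\pi s}}\cdot\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}.$$

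The sign of a sum is the sign of its term of larger magnitude. So if $S,R$ are independent, at least one of them is symmetric, and $|S|\ne|R|$ almost surely, then

$$\mathbf E[\mathrm{sgn}(S+R)\,\mathrm{sgn}_0(S)]=\Pr[|R|<|S|],\qquad(2)$$

because the event $|R|>|S|$ contributes zero. Similarly, if $R$ is symmetric and independent of $S$, then even with ties

$$\mathbf E\big|\mathbf E[\mathrm{sgn}(S+R)\mid S]\big|\le\Pr[|R|\le|S|].\qquad(3)$$

Given $\rho$, let $P\sim N(0,\rho^2)$ and $Q\sim N(0,1-\rho^2)$ be independent. Taking $G=P+Q$ and $G'=P/\rho$, we get from (2)

$$b_\rho(t)=\Pr[|t+Q|<|P|],\qquad b_\rho(0)=\tfrac2\pi\arcsin\rho.\qquad(4)$$

Thus $b_1=1-\psi$. For $\rho<1$ put $\tau=\rho/\sqrt{1-\rho^2}$. Since $\mathbf E[\mathrm{sgn}(G')\mid G]=\mathrm{sgn}(G)\psi(\tau|G|)$, we also have

$$b_\rho(t)=\int_t^\infty\psi(\tau y)\psi'(y)\,dy\ \ge\ b_\rho(0)\,(1-\psi(t)).\qquad(5)$$

The inequality holds because $\mathbf E[\psi(\tau|G|)\mid|G|>t]$ increases with $t$.

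By (5), $b_\rho(t)$ is strictly decreasing in $t$ and strictly increasing in $\rho$. Hence (1) has a unique solution, and $t_k$ and $\gamma_k$ strictly decrease with $k$. Since $\gamma_k\le b_\rho(0)$, we have $\epsilon_k\to1/2$.

## 3. The lower bound

**Theorem 8** *If $k\ge2$ and $\epsilon<\epsilon_k$, then $\mathsf W(n,\epsilon)=\Omega(n^{1/(2k-2)})$.*

**Proof:** Let $\rho=1/\sqrt{k-1}$ and $b=b_\rho$. Fix $t>0$ such that

$$\max\Big\{\frac{\psi(t)}2,\ \frac{b(0)+b(t)}2\Big\}<1-2\epsilon.\qquad(6)$$

For $k\ge3$ take $t=t_k$, which makes both terms equal to $\gamma_k$. For $k=2$ both terms tend to $1/2$ as $t\to\infty$, so any large $t$ will do.

Let $m=\lfloor(n/k)^{1/(k-1)}\rfloor$. Take disjoint blocks of variables $I_0=\{1,2\}$ and $I_1,\dots,I_{k-1}$, with $|I_j|=m^j$ for $j\ge1$. Define

$$L_0=\frac t2(x_1+x_2),\qquad L_j=\frac{\rho}{m^{j/2}}\sum_{i\in I_j}x_i,\qquad L=\sum_{j=0}^{k-1}L_j,\qquad f=\mathrm{sgn}(L).$$

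Suppose the theorem fails. Then along an infinite sequence of $n$, the function $f$ has an $\epsilon$-approximator $g=\mathrm{sgn}(u\cdot x-\nu)$ with $u\in\{-W,\dots,W\}^n$ and $1\le W=o(\sqrt m)$. By fixing the variables outside the blocks to their best values, we may assume that $u$ is supported on the blocks.

Put $\eta=W/\sqrt m=o(1)$. Call a block $I_j$ with $j\ge1$ *dense* if $u$ has at least $\eta m^j$ nonzero entries in it. Let $j$ be the index of the last dense block, or $0$ if there is none.

*The earlier blocks hardly affect $g$.* Let $g'$ be obtained from $g$ by zeroing the weights in the blocks before $I_j$. If $j=0$ then $g'=g$. Otherwise the deleted sum $R$ has at most $4m^{j-1}$ terms, so $\mathbf E|R|\le2Wm^{(j-1)/2}$. Theorem 5 with $a=1$ gives

$$\Pr[g\ne g']\le\frac{1+2Wm^{(j-1)/2}}{\sqrt{\eta m^j}}\le3\sqrt\eta.$$

*The later variables used by $g$ hardly affect $f$.* Let $D$ be the support of $u$ in the blocks after $I_j$, and obtain $f'$ by deleting the variables of $D$ from $L$. The deleted sum has variance at most $\eta$, while $L$ converges in distribution to $L_0+G$, which has no atoms. Hence $\Pr[f\ne f']=o(1)$.

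Now $g'$ depends only on the variables in $I_j\cup D$, and $f'$ does not depend on those in $D$. Using (3),

$$\begin{aligned}\mathbf E[fg]&\le\mathbf E\big|\mathbf E[f'\mid x_{I_j}]\big|+o(1)\\&\le\mathbf E\big|\mathbf E[f\mid x_{I_j}]\big|+o(1)\ \le\ \Pr[|L-L_j|\le|L_j|]+o(1).\end{aligned}$$

The variable $|L_0|$ is uniform on $\{0,t\}$. By the central limit theorem and (4), the last probability tends to $\psi(t)/2$ for $j=0$, and to $(b(0)+b(t))/2$ for each $j\ge1$. Since $\mathbf E[fg]\ge1-2\epsilon$, this contradicts (6). ■

Integrality was used only through the fact that nonzero weights have magnitude at least 1. So the same bound holds for the ratio between the largest and smallest nonzero magnitudes of real weights.

## 4. Proof of Theorem 1

The lower bound is Theorem 8 with $k+1$ in place of $k$. The upper bound for $k=1$ is Theorem 4. It remains to show that $\mathsf W(n,\epsilon)=O(n^{1/(2k)})$ when $k\ge2$ and $\epsilon>\epsilon_k$.

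We need the following lemma, whose proof we defer to Section 5.

**Lemma 1** *Let $k\ge2$ and $\rho=1/\sqrt{k-1}$. Let $X$ be any linear form in uniform signs, independent of the Gaussians $P,Q$ of Section 2. For $\theta\in\mathbf R$ put*

$$\begin{aligned}A&=\mathbf E[\mathrm{sgn}(X+P+Q-\theta)\,\mathrm{sgn}_0(X)],\\ B&=\mathbf E[\mathrm{sgn}(X+P+Q-\theta)\,\mathrm{sgn}(P-\theta)].\end{aligned}$$

*Then $\max\{A,B\}\ge\gamma_k$.*

Fix $\delta>0$ with $(\sqrt k+3)\delta<\epsilon-\epsilon_k$. Let $n$ be large and let $m=\lceil n^{1/k}\rceil$. All $o(1)$ terms below are uniform in $f$.

Let $f=\mathrm{sgn}(w\cdot x-\theta)$. By negating and permuting variables, perturbing the representation and rescaling, we may assume

$$w_1\ge\dots\ge w_n>0,\qquad\sum_{i>m}w_i^2=1.$$

Put $X=\sum_{i\le m}w_ix_i$. We construct an $\epsilon$-approximator of weight $O(\sqrt m)$.

**Case I:** $w_m\ge1/(\delta\sqrt m)$. By Theorem 5, $\mathrm{sgn}(X-\theta)$ differs from $f$ with probability at most $1/\sqrt m+\delta$. It is an LTF on $m$ variables, so Theorem 4 gives a $3\delta$-approximator for $f$ of weight $O(\sqrt m)$.

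**Case II:** $w_m<1/(\delta\sqrt m)$. Then

$$w_i\le\frac{\sqrt2}{\delta\sqrt i}\qquad\text{for all }i>m.\qquad(7)$$

For $i\le2m$ this follows from $w_i\le w_m$, and for $i>2m$ it follows from $(i-m)w_i^2\le1$.

One of the $k-1$ index ranges $(m^j,m^{j+1}]$, $1\le j\le k-1$, carries squared weight at least $\rho^2=1/(k-1)$. Fix such a $j$, and let $J$ be a minimal subset of that range with $\sum_{i\in J}w_i^2\ge\rho^2$. This sum is at most $\rho^2+w_m^2=\rho^2+o(1)$. Let

$$P_n=\sum_{i\in J}w_ix_i,\qquad Q_n=\sum_{i>m,\ i\notin J}w_ix_i.$$

By Theorem 6, the distribution functions of $P_n$ and $Q_n$ are uniformly within $o(1)$ of those of $P$ and $Q$. (If $k=2$, then $Q_n=Q=0$.)

As a function of $P$ alone or of $Q$ alone, each integrand in Lemma 1 is a step function bounded by 1 with at most two jumps. We may therefore replace $P$ by $P_n$, and then $Q$ by $Q_n$, at a cost of $o(1)$. This leaves two subcases.

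**Case IIa:** $\mathbf E[f\,\mathrm{sgn}_0(X)]\ge\gamma_k-o(1)$. For small $\nu>0$, the function $\mathrm{sgn}_0(X)$ is the average of $\mathrm{sgn}(X-\nu)$ and $\mathrm{sgn}(X+\nu)$. So one of these two LTFs on $m$ variables has error at most $\epsilon_k+o(1)$. Theorem 4 reduces its weight to $O(\sqrt m)$ with additional error $\delta$.

**Case IIb:** $\mathbf E[f\,\mathrm{sgn}(P_n-\theta)]\ge\gamma_k-o(1)$. Round each $w_i$ with $i\in J$ to the nearest multiple of $\delta^2m^{-(j+1)/2}$. By (7), the rounded version of $\mathrm{sgn}(P_n-\theta)$ has weight at most $\sqrt{2m}/\delta^3+1$.

The vector $e$ of rounding errors has $\|e\|\le\delta^2$. Rounding changes the output only if $|e\cdot x|\ge\delta$ or $|P_n-\theta|\le\delta$. The first event has probability at most $\delta^2$ by Chebyshev's inequality. The second has probability at most $\delta\sqrt k+o(1)$ by comparison with $P$. The total error is at most $\epsilon_k+\delta^2+\delta\sqrt k+o(1)<\epsilon$. ■

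## 5. The extremal problem

We prove Theorem 3, deduce a special case of Lemma 1 with threshold zero, and then reduce Lemma 1 to that case.

### 5.1. Proof of Theorem 3.

Assume that $\|w\|=1$ and that no entry of $w$ is zero. Put $r=\frac12-\sum_iw_i^4$. Then $\mathbf EX^4=3-2\sum_iw_i^4=2(1+r)$, so Cauchy–Schwarz gives

$$(\mathbf E|X|^3)^2\le\mathbf EX^2\cdot\mathbf EX^4=2(1+r).$$

It suffices to show that $16(\mathbf E|X|)^6\ge2(1+r)$. For $r\le0$ this follows from $\mathbf E|X|\ge1/\sqrt2$, so suppose $r>0$.

The series for the logarithmic derivative of $\Gamma$ gives

$$(\ln F)'(s)=\sum_{j\ge0}\frac{(-1)^j}{s+j}-\frac1{2s}=\frac12\int_0^\infty e^{-sy}\tanh(y/2)\,dy.$$

So $\ell(u)=\ln F(1/u)$ has derivative

$$\ell'(u)=-\frac12\int_0^\infty e^{-y}\,\frac{\tanh(uy/2)}u\,dy.$$

This increases with $u$, because $\tanh$ is concave on $[0,\infty)$ and vanishes at 0. Thus $\ell$ is convex.

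We have $F(2)=1/\sqrt2$. The series gives $(\ln F)'(2)=\frac34-\ln2$, so $\ell'(1/2)=-c_0$ with $c_0=3-4\ln2>1/6$. By convexity,

$$F(1/u)\ge\frac{e^{c_0(1/2-u)}}{\sqrt2}\ge\frac{1+c_0(1/2-u)}{\sqrt2}\qquad\text{for all }u>0.$$

Theorem 7 now yields $\mathbf E|X|\ge(1+c_0r)/\sqrt2$. Hence

$$16(\mathbf E|X|)^6\ge2(1+6c_0r)\ge2(1+r).$$

Finally, $X=x_1+x_2$ has $\mathbf E|X|=1$ and $\mathbf E|X|^3=4$. ■

### 5.2. Two equal weights are the worst case.

Fix $k\ge3$. Let $\rho=1/\sqrt{k-1}$, $\tau=1/\sqrt{k-2}$, $b=b_\rho$ and $z_0=\psi(t_k)=2\gamma_k$.

**Lemma 2** *If $X$ is a linear form in uniform signs with $\mathbf E\,\psi(|X|)=\gamma_k$, then $\mathbf E\,b(|X|)\ge\gamma_k$.*

Define a continuous function $H$ on $[0,1]$ by $H(\psi(y))=b(0)-b(y)$. Thus $H(0)=0$ and $H(1)=b(0)=\frac2\pi\arctan\tau$. We will use the following claim.

**Claim 3** *There is a polynomial $p(z)=\alpha z+\beta z^3$ with $\beta\ge0$ such that $p\ge H$ on $[0,1]$ and $p(z_0)=H(z_0)$.*

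**Proof of Lemma 2:** Put $Y=|X|$, $Z=\psi(Y)$ and $a=\mathbf EZ/\mathbf EY$. Since $\psi(y)/y$ decreases, there is a $y_0$ such that $\psi(y)-ay$ is nonnegative for $y\le y_0$ and nonpositive for $y\ge y_0$. The function $q(y)=\psi(y)^2+ay\psi(y)+a^2y^2$ is increasing, so

$$Z^3-(aY)^3=(Z-aY)\,q(Y)\le(Z-aY)\,q(y_0).$$

The right side has mean zero. Theorem 3 and $\mathbf EZ=z_0/2$ therefore give

$$\mathbf EZ^3\le a^3\,\mathbf EY^3\le4(\mathbf EZ)^3=z_0^3/2.$$

By Claim 3, $\mathbf EH(Z)\le\alpha\mathbf EZ+\beta\mathbf EZ^3\le p(z_0)/2=H(z_0)/2$. Consequently

$$\mathbf E\,b(Y)=b(0)-\mathbf EH(Z)\ge\frac{b(0)+b(t_k)}2=\gamma_k.\qquad■$$

**Proof of Claim 3:** Write $y=\psi^{-1}(z)$. By (5),

$$H'(z)=\psi(\tau y),\qquad H''(z)=\tau e^{(1-\tau^2)y^2/2}.$$

Here $\tau\le1$, and $y$ is a convex increasing function of $z$ with $y\ge z\sqrt{\pi/2}$. So $H''$ is convex on $[0,1)$, and

$$H''(z)\ge\tau(1+\lambda z^2),\qquad\text{where }\lambda=\tfrac\pi4(1-\tau^2).\qquad(8)$$

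Choose $\alpha,\beta$ so that $p$ and $H$ have the same value and derivative at $z_0$. Since $H(0)=H'(0)=0$, (8) gives

$$H(z_0)\ge\tau\Big(\frac{z_0^2}2+\frac{\lambda z_0^4}{12}\Big),\qquad\beta=\frac1{2z_0^3}\int_0^{z_0}zH''(z)\,dz\ge\tau\Big(\frac1{4z_0}+\frac{\lambda z_0}8\Big).\qquad(9)$$

The function $p-H$ vanishes at $0$ and has a double zero at $z_0$. So

$$\frac{p(z)-H(z)}{z(z-z_0)^2}$$

is its divided difference at the nodes $0,z_0,z_0,z$. This is nonincreasing in $z$, since $p-H$ has nonpositive fourth derivative. It therefore suffices to check that $p(1)\ge H(1)$.

By (9) and $z_0^3\le z_0$,

$$p(1)=\frac{H(z_0)}{z_0}+\beta(1-z_0^2)\ge\frac\tau4\Big(\frac1{z_0}+\Big(1+\frac\lambda3\Big)z_0\Big).$$

So it is enough to show

$$\frac1{z_0}+\Big(1+\frac\lambda3\Big)z_0\ \ge\ \frac8\pi\cdot\frac{\arctan\tau}\tau.\qquad(10)$$

For $k=3$ this reads $1/z_0+z_0\ge2$, which is true.

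For $k\ge4$ we have $\lambda/3\ge\pi/24>0.13$. Equation (1) says that $z_0+H(z_0)=2b(0)$, so by (9)

$$z_0+\tau z_0^2/2\le\tfrac4\pi\arctan\tau.$$

For $k=4,5,7$ the right side is less than $0.784$, $0.667$, $0.536$ respectively, which forces $z_0\le0.64$, $0.58$, $0.5$ respectively. Recall that $z_0$ decreases with $k$. The function $1/z+1.13z$ is decreasing on $(0,0.64]$, and the right side of (10) increases with $k$ to $8/\pi$. We obtain:

| $k$ | $z_0$ at most | left side of (10) at least | right side of (10) at most |
|---|---|---|---|
| $4$ | $0.64$ | $2.285$ | $2.217$ |
| $5,6$ | $0.58$ | $2.379$ | $2.362$ |
| $\ge7$ | $0.50$ | $2.565$ | $2.547$ |

This proves (10). ■

### 5.3. Proof of Lemma 1.

Put $Y=|X|$ and $V=|P-\theta|$. By (2) and the symmetry of $Q$,

$$\begin{aligned}A&=\Pr[|V+Q|<Y]=\Pr[-Y-V<Q<Y-V],\\ B&=\Pr[|Y-Q|<V]=\Pr[Y-V<Q<Y+V].\end{aligned}$$

The two intervals are adjacent and $V$ has no atoms, so

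$$A+B=\Pr[|Q|<Y+V].\qquad(11)$$

If $k=2$ then $Q=0$, so $A+B=1$ and we are done.

Let $k\ge3$. For $s>0$, let $A_s$ and $B_s$ be the values of $A$ and $B$ when $X$ is replaced by $sX$ and $\theta$ by $0$. Thus

$$A_s=\mathbf E\,\psi(sY),\qquad B_s=\mathbf E\,b(sY).$$

Since $P$ is a centered Gaussian, $V$ stochastically dominates $|P|$. The formula for $B$ and (11) then give

$$B\ge B_1,\qquad A+B\ge A_1+B_1.$$

If $X$ is identically zero, then $B\ge b(0)\ge\gamma_k$. Otherwise $\Pr[Y>0]\ge1/2>\gamma_k$, so by continuity there is an $s>0$ with $A_s=\gamma_k$. Lemma 2 gives $B_s\ge\gamma_k$.

If $s\ge1$, then $B\ge B_1\ge B_s\ge\gamma_k$, because $b$ is decreasing. If $s<1$, then (11) shows that $A_1+B_1\ge A_s+B_s$, and so $A+B\ge2\gamma_k$. In both cases $\max\{A,B\}\ge\gamma_k$. ■

## 6. Approximating an LTF with subpolynomial weights

In this section we prove Theorem 2. Put

$$\kappa=2\sqrt{h_W/\ln n},\qquad M=\lceil W^2\ln^4n\rceil.$$

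We must show that the best correlation achievable with weight $W$ is $(2/\pi+o(1))\kappa$ in the worst case. Since $h_W=\Theta(\ln2W)$ and $\ln W=o(\ln n)$, we have

$$\kappa=o(1),\qquad\frac1{\ln n}=o(\kappa),\qquad\ln M=o(\ln n),\qquad\kappa=o\Big(\frac{h_W}{\ln M}\Big).\qquad(12)$$

### 6.1. A function that is hard to approximate.

Let $w_i=1/\sqrt{i+M}$ and $f=\mathrm{sgn}(w\cdot x)$, so that $\|w\|^2=(1-o(1))\ln n$. Let $g=\mathrm{sgn}(u\cdot x-\nu)$ with $u\in\{-W,\dots,W\}^n$.

Suppose first that $\|u\|<W\ln n$. Then $u$ has fewer than $W^2\ln^2n$ nonzero entries, so the part $S$ of $w\cdot x$ on the support of $u$ has $\mathbf E|S|\le1/\ln n$. By (3) and Theorem 6,

$$\mathbf E[fg]\le\Pr[|w\cdot x-S|\le|S|]=O(1/\ln n)=o(\kappa).$$

Now suppose that $\|u\|\ge W\ln n$. Let $m_j$ be the number of $i$ with $|u_i|\ge j$, so that $\|u\|^2=\sum_{j\le W}(2j-1)m_j$. Any $m_j$ entries of $w$ sum to at most $2\sqrt{m_j}$. By Cauchy–Schwarz,

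$$|w\cdot u|\le2\sum_{j\le W}\sqrt{m_j}\le2\sqrt{h_W}\,\|u\|.$$

Thus $w/\|w\|$ and $u/\|u\|$ have inner product $\rho$ with $|\rho|\le(1+o(1))\kappa$. Their entries have magnitude at most $1/\ln n$. Passing to Gaussians by Theorem 6, and then using (3) and (4), we get

$$\mathbf E[fg]\le\tfrac2\pi\arcsin|\rho|+O(1/\ln n)\le(2/\pi+o(1))\kappa.$$

### 6.2. Constructing the approximator.

We start with a Euclidean estimate. For $W=1$ the order $1/\sqrt{\log d}$, and the extremal role of the vector $(1/\sqrt i)_i$ used above, are folklore.

**Lemma 4** *For each unit vector $v\in\mathbf R^d$ there is a nonzero $u\in\{-W,\dots,W\}^d$ with*

$$\frac{v\cdot u}{\|u\|}\ge\sqrt{\frac{4h_W}{\ln(dW^2)+5}}.$$

**Proof:** Let $r$ be the maximum of the left side. For $s>0$ put

$$K(s)=\max_{u\in\{-W,\dots,W\}^d}\big(2s\,v\cdot u-s^2\|u\|^2\big)=\sum_{i\le d}\sum_{j\le W}\big(2s|v_i|-(2j-1)s^2\big)_+.$$

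Termwise integration gives $\int_0^\infty K(s)\,ds/s=2h_W$. On the other hand, $K(s)\le\min\{r^2,\,2srW\sqrt d\}$, and $K(s)=0$ for $s\ge2r$ because every $|v_i|\le r$. Splitting the integral at $s=r/(2W\sqrt d)$ gives

$$2h_W\le r^2\big(1+\ln(4W\sqrt d)\big),$$

which implies the lemma. ■

Let $f=\mathrm{sgn}(w\cdot x-\theta)$. We may assume that $w_1\ge\dots\ge w_n>0$, that $\sum_{i>M}w_i^2=1$, and that $w\cdot x\ne\theta$ for all $x$. Put

$$S=\sum_{i\le M}w_ix_i-\theta,\qquad T=\sum_{i>M}w_ix_i,\qquad a=\Pr[|T|<|S|].$$

Note that $|S|\ne|T|$ always. Fix $\delta\in(0,1/2)$.

**Case I:** $a\ge\delta$. Both $|S|$ and $\Pr[|T|<|S|\mid S]$ are nondecreasing functions of $|S|$, so they are nonnegatively correlated. Using the symmetry of $T$, and then Theorem 7 with $\theta$ as an extra weight,

$$\mathbf E[fS]=\mathbf E\big[|S|\,\mathbf 1_{|T|<|S|}\big]\ge a\,\mathbf E|S|\ge\delta\sqrt{\mathbf E[S^2]/2}.$$

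Let $\chi=(\mathbf E[fx_i])_{i\le M}$. By Cauchy–Schwarz, $(\mathbf Ef)^2+\|\chi\|^2\ge\delta^2/2$.

If $|\mathbf Ef|\ge\delta/2$, then a constant function has correlation greater than $\kappa$ for large $n$. Otherwise $\|\chi\|\ge\delta/2$. Apply Lemma 4 to $\chi/\|\chi\|$ to obtain $u$, and put $U=u\cdot x/\|u\|$. Then $r=\mathbf E[fU]$ is positive, and $r^2=\Omega(\delta^2h_W/\ln M)$.

Choose $\nu$ uniformly from $[-1/r,1/r]$. The average of $\mathrm{sgn}(U-\nu)$ over $\nu$ is $rU$ truncated to $[-1,1]$. This differs from $rU$ by $(r|U|-1)_+\le r^2U^2/4$. So for some $\nu$,

$$\mathbf E[f\,\mathrm{sgn}(U-\nu)]\ge3r^2/4.$$

By (12), this exceeds $\kappa$ for large $n$.

**Case II:** $a<\delta$. Theorem 5 gives $1/2\le1-a\le(1+1/w_M)/\sqrt M$, so $w_M\le3/\sqrt M$ for large $n$. Theorem 6 applied to $T$ then gives $\mathbf E\,\psi(|S|)\le\delta+o(1)$.

Let $\kappa'=\sqrt{4h_W/(\ln(nW^2)+5)}=(1-o(1))\kappa$. By Lemma 4 there is a nonzero $u\in\{-W,\dots,W\}^n$, supported on the indices $i>M$, such that $\rho=w\cdot u/\|u\|\ge\kappa'$. Take such a $u$ with minimal support.

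Zeroing any entry in the support gives a vector $u'$ with $w\cdot u'\le\kappa'\|u'\|$. Hence $\rho\le\kappa'+w_M\le1/2$. Since $u$ is integral, we also have $\rho\|u\|\le w_M\sum_i|u_i|\le w_M\|u\|^2$. So the entries of $u/\|u\|$ have magnitude at most $Ww_M/\rho=O(\ln^{-3/2}n)$.

We may therefore condition on $S$ and apply Theorem 6 to the pair $(T,\,u\cdot x/\|u\|)$. By (5) and (4),

$$\mathbf E[f\,\mathrm{sgn}(u\cdot x)]\ge\mathbf E\,b_\rho(|S|)-o(\kappa)\ge\tfrac2\pi(1-\delta-o(1))\,\kappa.$$

In both cases we have found an LTF of weight at most $W$ whose correlation with $f$ is at least $\frac2\pi(1-\delta-o(1))\kappa$, uniformly in $f$. Since $\delta$ was arbitrary, this and Section 6.1 prove Theorem 2. ■

## 7. Conclusion

Our results leave open the behavior at the jumps. At $\epsilon=\epsilon_k$ with $k\ge2$, Theorem 1 only places $\mathsf W(n,\epsilon)$ between $\Omega(n^{1/(2k)})$ and $O(n^{1/(2k-2)})$. In particular we do not know the order of $\mathsf W(n,1/4)$. A related problem is to describe how the worst-case error moves from $\epsilon_{k+1}$ to $\epsilon_k$ when the weight bound is $cn^{1/(2k)}$ and $c$ runs from $0$ to $\infty$.

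It would also be interesting to know whether the same phenomenon occurs in higher degree. Polynomial threshold functions have low-weight approximators of the same degree [4]. Is the exponent of $n$ in their largest coefficient also a step function of the error?
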